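# Sharp Gains and Limits of Matrix Control Variates in Multifidelity Monte Carlo for a Transported Front

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Tchelepi, and Tartakovsky showed that scalar, diagonal, block-diagonal, and full coefficient matrices give multifidelity Monte Carlo (MFMC) estimators of nonincreasing error. We determine the size of these gaps for a front that moves with a random speed and is computed by the upwind scheme on $d$ cells, with coarser grids as low-fidelity models. At budget $p$, scalar and diagonal coefficients give a mean-squared error of order $d^{3/2}/p$. Blocks of $B$ cells multiply this error by $B^{-1}+\sigma^4\log^2(1/\sigma)$, where $\sigma$ bounds the fluctuation of the speed in time. The upper bound allows infinite-dimensional random inputs, and a two-parameter example gives a matching lower bound. For a speed that is constant in time, the full class reaches $d^{1/2}/p$, an order that no linear unbiased estimator or other coarse-grid scheme can improve. For a regional mean, correcting the state before projecting then lowers the error from order $d^{1/2}/p$ to $1/p$. These gains require large coefficients: in our example, matrices of norm $\kappa$ gain at most a factor of order $\log^2\kappa$.

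## 1. Introduction

Many problems in uncertainty quantification ask for the mean
$$\mu=\mathbb E\big[f^{(1)}\big]\in\mathbb R^d$$
of a discretized solution field. Multilevel Monte Carlo [7] and multifidelity Monte Carlo (MFMC) [12] lower the cost of estimating $\mu$ by combining a few high-fidelity (HF) solves with many low-fidelity (LF) solves.

Dai, Tchelepi, and Tartakovsky [2] recently gave a closed-form MFMC design with scalar, diagonal, block-diagonal, or full coefficient matrices. With exact covariances, a larger class is never worse, and correcting the full state before projecting it to a scalar is never worse than projecting first [2, Corollaries 3.20 and 3.22]. The gaps are expressed through effective correlations, which for PDE models are computed numerically. This leaves open whether matrix coefficients improve only a constant or change how the cost grows under grid refinement.

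Earlier work on this question falls into two groups. The first proves complexity bounds with scalar coefficients, for general hierarchies [7, 11] and for conservation laws [9]. Schaden and Ullmann [16] obtain better exponents for best linear unbiased estimators by Richardson extrapolation across grids. Their argument needs a pathwise expansion of the error in powers of the mesh size. It gives no improvement at a front, where the error is concentrated on an event that shrinks with the mesh.

The second group uses richer coefficients. It includes componentwise weights [13], multivariate control variates [15, 5], and spectral and matrix weights [4]. Briant et al. [1] filter the grid-transfer operators and analyze the resulting variance for linear circulant simulators. To our knowledge, none of these works determines the order of the optimal error as a function of the grid size and the matrix structure.

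In this paper we determine that order for a front transported with a random speed. This is the simplest problem that has both the upwind numerical diffusion and the sample-dependent front found in the PDE experiments of [2]. A grid with $N$ cells smears the front over a width $N^{-1/2}$. We show that a combination of $b$ coarse values can sharpen it to the width $(bN)^{-1/2}$ and no further. Sharpening also stops when the amount of numerical diffusion is itself random. Table 1 summarizes the consequences.

**Table 1.** Order of budget times optimal mean-squared error (MSE). Here $\sigma$ bounds the fluctuation of the speed in time, and $\varepsilon(\sigma)=\sigma^4\log^2(1/\sigma)$, with $\varepsilon(0)=0$. Each entry is an upper bound under Assumption 3.1 and is attained by one explicit random speed.

| Estimator | Solution field | Regional mean |
|---|---|---|
| HF-only Monte Carlo | $d^2$ | $d^2$ |
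| scalar class | $d^{3/2}$ | $d^{1/2}$ |
| diagonal class | $d^{3/2}$ | not treated |
| blocks of $B$ cells | $d^{3/2}\,(B^{-1}+\varepsilon(\sigma))$ | not treated |
| full class | $d^{1/2}+d^{3/2}\varepsilon(\sigma)$ | $1+d^{1/2}\varepsilon(\sigma)$ |

We make four contributions.

1. We construct block-diagonal coefficients whose MSE is inversely proportional to the block length, up to a saturation point set by $\sigma$. Only $\lceil\sqrt B\rceil$ nonzero entries per row are needed (Theorem 3.12).
2. We prove matching lower bounds, including the logarithm in $\varepsilon(\sigma)$. We also bound the gain of every row-sparse matrix and every matrix of bounded norm.
3. We show that the order $d^{1/2}$ cannot be improved by other coarse-grid schemes or other linear unbiased estimators (Proposition 3.11).
4. We determine the gain from correcting before projecting for a regional mean. It can remove the dependence of the cost on the grid (Theorem 3.14).

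Section 2 reviews the estimator of [2]. Section 3 introduces the model problem, constructs the coefficients, proves the lower bounds, and combines them. Section 4 concludes.

## 2. Vector-valued MFMC

Let $f^{(1)},\dots,f^{(k)}$ be models with values in $\mathbb R^d$ and costs $w_i$. Let $\bar y^{(i)}_m$ be the mean of $f^{(i)}$ over the first $m$ members of a common i.i.d. sequence of inputs. For $0<m_1\le\dots\le m_k$, the estimator of [2] is
$$\hat\mu=\bar y^{(1)}_{m_1}+\sum_{i=2}^kA_i\big(\bar y^{(i)}_{m_i}-\bar y^{(i)}_{m_{i-1}}\big).\tag{2.1}$$
Fix $M\succeq0$ and put $V=\operatorname{tr}(M\operatorname{Cov}f^{(1)})$. Rearranging [2, Corollary 3.7] gives
$$\mathcal E:=\mathbb E\|\hat\mu-\mu\|_M^2=\sum_{i=2}^k\Big(\frac1{m_{i-1}}-\frac1{m_i}\Big)\operatorname{tr}\big(M\operatorname{Cov}(f^{(1)}-A_if^{(i)})\big)+\frac V{m_k}.\tag{2.2}$$

Our models $f_N$ are indexed by a grid size $N$ and cost $N^2$. The HF model is $f_d$, where $d$ is a power of two. The LF grids are $\mathcal G=\{2,4,8,\dots,d/2\}$. For a class $\mathcal S$ of matrices containing $0$, define the residual variance
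$$R_N=\inf_{A\in\mathcal S}\operatorname{tr}\big(M\operatorname{Cov}(f_d-Af_N)\big).$$
The effective correlation of [2] is $1-R_N/V$.

Let $\mathcal E^\star(\mathcal S)$ be the infimum of (2.2) over the selection and order of the LF models, the coefficients in $\mathcal S$, and the sample sizes with $\sum_iw_im_i=p$. As in [2], sample sizes are real and only model evaluations are charged. The next lemma reduces the problem to estimating $R_N$.

**Lemma 2.1 (From residual variances to MSE).**

(a) $p\,\mathcal E^\star\le6\big(\sqrt V+\sum_{N\in\mathcal G}N\sqrt{R_N}\big)^2$.

(b) If $\theta_N\ge0$ and $R_N\ge\sum_{N'\ge N}\theta_{N'}$ for all $N\in\mathcal G$, then $p\,\mathcal E^\star\ge\big(\sum_{N\in\mathcal G}N\sqrt{\theta_N}\big)^2$.

(c) Let $0<N_*\le d/2$. If $V\ge\rho$ and $R_N\ge\rho$ for all $N\le N_*$ in $\mathcal G$, then $p\,\mathcal E^\star\ge N_*^2\rho/4$.

*Proof.* (a) Take $\rho_1>V$ and $\rho_N>R_N$, and choose matrices with residual variances at most $\rho_N$. For $N\in\{1\}\cup\mathcal G$, give grid $2N$ the sample size $t\sum_{N'\ge N}\sqrt{\rho_{N'}}/N'$. These sizes are nested. With $S=\sum_NN\sqrt{\rho_N}$, the cost is at most $16tS/3$, and (2.2) is at most $S/t$. Choose $t$ to exhaust the budget, and let each $\rho_N$ decrease to its lower limit.

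(b) Let $i(N)$ be the last index whose grid is finer than $N$. Every later residual variance in (2.2) has a lower bound containing $\theta_N$, and so does $V\ge R_2$. Telescoping gives $\mathcal E\ge\sum_N\theta_N/m_{i(N)}$. Moreover,
$$\sum_NN^2m_{i(N)}\le\sum_im_i\sum_{N^2<w_i}N^2\le p.$$
The Cauchy–Schwarz inequality gives the claim.

(c) If $N_*<2$, use $\mathcal E\ge V/m_k\ge V/p$. Otherwise apply (b) with a single nonzero $\theta_N=\rho$ at the largest grid $N\le N_*$. ∎

## 3. Matrix control variates for a transported front

### 3.1. Problem setup and the model hierarchy

Consider
$$\partial_tu+a(t)\,\partial_xu=0\quad\text{on }(0,1)^2,\qquad u(0,t)=1,\qquad u(x,0)=0,$$
with a random speed $a$. At time $1$ the front is at $Z=\int_0^1a(t)\,dt$, and the solution at $x$ is $H^x=\mathbf 1\{Z>x\}$.

**Assumption 3.1.** The speed takes values in $[0,1]$. The position $Z$ lies in $I=[1/4,3/4]$ and has a density between $1$ and $4$ there. For a given $\sigma\in[0,1/4]$, almost surely $\int_0^1(a(t)-Z)^2dt\le\sigma^2$.

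The speed may depend on infinitely many random parameters. Most of our lower bounds use the *switching speed*
$$a(t)=Z+\eta\quad(t<1/2),\qquad a(t)=Z-\eta\quad(t\ge1/2).\tag{3.1}$$
Here $Z$ is uniform on $I$. Independently, $\eta$ is zero with probability $1/2$ and is otherwise uniform on $[0,\sigma]$. For $\sigma=0$ this speed is constant in time.

The upwind scheme with $N$ cells and $N$ time steps is
$$u_j^l=(1-\nu_l)u_j^{l-1}+\nu_lu_{j-1}^{l-1},\qquad \nu_l=N\int_{(l-1)/N}^{l/N}a(t)\,dt,$$
with $u_0^l=1$ and $u_j^0=0$ for $j\ge1$. It takes $N^2$ cell updates. Write $U_{N,j}=u_j^N$ and $U_N^x=U_{N,\lceil xN\rceil}$. The models are
$$f_N=\big(U_N^{q/d}\big)_{q=1}^d,$$
so each coarse value is copied to the fine cells that it covers. We take $M=I_d/d$ except in Section 3.5. That section concerns
$$Q_N=\frac1N\sum_{j>N/2}U_{N,j}\qquad(N\text{ even}),$$
which is, up to a factor $2$, the mean of the solution over $x>1/2$.

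**Polynomial notation.** We use the random-walk interpretation of the scheme (see, e.g., [3]). Given $a$, let $S_N$ be a sum of independent Bernoulli variables with means $\nu_1,\dots,\nu_N$. Induction on the time step gives $U_{N,j}=\mathbb P(S_N\ge j\mid a)$. For a constant speed $z$, this equals
$$T_{N,j}(z)=\sum_{i\ge j}\binom Niz^i(1-z)^{N-i},\qquad T_{N,j}'(z)=j\binom Njz^{j-1}(1-z)^{N-j}.$$
Put $T_N^x=T_{N,\lceil xN\rceil}$. Every polynomial of degree at most $N$ has a unique expansion $g=c_0+\sum_{j=1}^Nc_jT_{N,j}$. We associate with it the random variable
$$\langle g\rangle_N=c_0+\sum_{j=1}^Nc_jU_{N,j}.$$
Choosing a row of $A$ amounts to choosing $c_1,\dots,c_N$. The residual variance of that row is the minimum over $c_0$ of $\mathbb E(U_d^x-\langle g\rangle_N)^2$.

We write $\|\cdot\|_\Omega$ for the $L^2$ norm of a random variable and $\|\cdot\|$ for the norm of $L^2(0,1)$. We also put $v(z)=z(1-z)$ and $I'=[1/8,7/8]$. The constants $c,C>0$ and those in $\lesssim,\gtrsim,\asymp$ are absolute, and $d$ exceeds a sufficiently large absolute constant.

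**Lemma 3.2 (Width of the numerical front).** We have
$$\big|U_{N,j}-\mathbf 1\{Z>j/N\}\big|\le e^{-2N(Z-j/N)^2},\tag{3.2}$$
$$\|U_N^x-H^x\|_\Omega\lesssim N^{-1/4},\qquad\|Q_N-(Z-\tfrac12)_+\|_\Omega\lesssim N^{-3/4}.\tag{3.3}$$
For $z\in(0,1)$ and $\zeta\in\mathbb C$,
$$\big|T_{N,j}(\zeta)-\mathbf 1\{z>j/N\}\big|\le e^{-N(z-j/N)^2}\Big(1+\frac{|\zeta-z|^2}{v(z)}\Big)^{N/2}.\tag{3.4}$$
For $z\in I'$ and $1\le m\le4$,
$$|(T_N^x)^{(m)}(z)|\lesssim N^{m/2}e^{-N(z-x)^2/2}.\tag{3.5}$$

*Proof.* Hoeffding's inequality [8] bounds each conditional tail of $S_N/N-Z$ at level $t$ by $e^{-2Nt^2}$. This gives (3.2) and
$$0\le Q_N-(Z-\tfrac12)_+\le\int_{|Z-1/2|}^\infty e^{-2Nt^2}dt,$$
because $Q_N=\mathbb E[(S_N/N-\frac12)_+\mid a]$. Squaring and integrating in $Z$ gives (3.3).

The left side of (3.4) is at most $\sum\binom Ni|\zeta|^i|1-\zeta|^{N-i}$, summed over $i\ge j$ if $z\le j/N$ and over $i<j$ otherwise. Apply Cauchy–Schwarz with the weights $\binom Niz^i(1-z)^{N-i}$, Hoeffding's inequality, and the identity
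$$\frac{|\zeta|^2}z+\frac{|1-\zeta|^2}{1-z}=1+\frac{|\zeta-z|^2}{v(z)}.$$
This proves (3.4). Cauchy's estimate on $|\zeta-z|=N^{-1/2}$ then gives (3.5). ∎

### 3.2. Coefficients that remove numerical diffusion

We first bound the difference between $\langle g\rangle_N$ and $g(Z)$, and then construct $g$. Put
$$|g|_m=\|v^{m/2}g^{(m)}\|,\qquad\mathcal Lg=-(vg')'.$$
Integration by parts gives
$$\|\mathcal Lg\|^2=|g|_2^2+2|g|_1^2.\tag{3.6}$$
For integers $\alpha,\beta\ge0$, let $n=\alpha+\beta$ and
$$\omega=z^\alpha(1-z)^\beta,\qquad W=\frac{(\alpha-nz)^2}{v}=\frac{\alpha^2}z+\frac{\beta^2}{1-z}-n^2.$$
Then $v\omega'=(\alpha-nz)\omega$ and $\mathcal L\omega=(n-W)\omega$.

We also use the following facts about Jacobi polynomials [17]. For $\varrho=z^s(1-z)^t$ with $s,t\ge0$, the orthogonal polynomials $P_r$ are complete in $L^2(\varrho)$ and satisfy
$$-\varrho^{-1}(v\varrho P_r')'=r(r+s+t+1)P_r.\tag{3.7}$$

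**Lemma 3.3 (Derivative bound).** Let $\deg g\le N$ and $m\ge1$. Suppose that $g^{(m)}=\omega P$ for a polynomial $P$, and that $r=N-m-n\ge0$. Then
$$|g|_{m+1}^2\le3N(r+m)\,|g|_m^2.$$

*Proof.* Integration by parts gives
$$|g|_{m+1}^2=\int_0^1v^{m+1}\omega^2P'^2-\int_0^1(v^{m+1}\omega')'\,\omega P^2.$$
Since $\deg P\le r$, (3.7) with $\varrho=v^m\omega^2$ bounds the first term by $r(r+2n+2m+1)|g|_m^2\le3Nr|g|_m^2$. For the second term,
$$-(v^{m+1}\omega')'=v^m\omega\Big[n-W+m\Big(2n-\frac\alpha z-\frac\beta{1-z}\Big)\Big]\le3Nm\,v^m\omega.\qquad∎$$

For $b\ge1$ and $\deg g\le N$, the lemma implies
$$|g|_{m+1}^2\le6Nbm\,|g|_m^2\qquad(m\ge2)\tag{3.8}$$
in either of two cases.

- The second derivative $g''$ is divisible by some $\omega$ with $n\ge N-2-b$. The lemma then applies to each nonzero $g^{(m)}$ with $r\le b+m-2$. This covers every combination of $b$ consecutive $T_{N,j}$.
- The degree of $g$ is at most $\sqrt{bN}$. Here we apply the lemma with $\omega=1$ and with $\deg g$ in place of $N$.

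At constant speed $z$ we have $0\le vT_{N,j}'=\mathbb E[(S_N-Nz)\mathbf 1\{S_N\ge j\}]\le\sqrt N/2$. Since $\int_0^1T_{N,j}'=1$, the lemma with $m=1$ and $r=0$ gives
$$|T_{N,j}|_1\lesssim N^{1/4},\qquad|T_{N,j}|_2\lesssim N^{3/4}.\tag{3.9}$$

The next proof uses the Krawtchouk expansion of a Poisson binomial distribution, due to Roos [14].

**Lemma 3.4 (Effect of speed fluctuations).** If $\deg g\le N$, (3.8) holds, and $\sigma^2b\le10^{-3}$, then
$$\|\langle g\rangle_N-g(Z)\|_\Omega\lesssim\frac{\sigma^2}N|g|_2.$$

*Proof.* We may assume $\sigma>0$. Let $\delta_l=\nu_l-Z$, so that $\sum\delta_l=0$ and $\sum\delta_l^2\le N\sigma^2$. Let $s_m$ be the $m$th elementary symmetric polynomial in the $\delta_l$. The function $\langle g\rangle_N$ is symmetric and affine in each $\nu_l$, and it equals $g(z)$ when all $\nu_l=z$. Hence
$$\langle g\rangle_N=g(Z)+\sum_{m=2}^N\frac{(N-m)!}{N!}\,s_m\,g^{(m)}(Z).$$

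For complex $t$, the arithmetic–geometric mean inequality gives $\prod_l|1+t\delta_l|^2\le e^{N\sigma^2|t|^2}$. Cauchy's estimate at $|t|^2=m/(N\sigma^2)$ yields $|s_m|\le(eN\sigma^2/m)^{m/2}$. We also have $N!/(N-m)!\ge(N/e)^m$. Since $v\ge3/16$ on $I$, (3.8) gives
$$\|g^{(m)}(Z)\|_\Omega\le2(16/3)^{m/2}(6Nbm)^{m/2-1}|g|_2.$$
The $m$th term of the sum therefore has norm at most
$$108\,\sigma^2N^{-1}(648\,\sigma^2b)^{m/2-1}|g|_2.$$
These bounds form a convergent geometric series. ∎

We now recover the front of a finer grid $D$ from $b$ adjacent coarse cells. The cells need not be centered at $x$, which matters at the edge of a block.

**Lemma 3.5 (Sharpening the front).** Let $x\in I'$, and let $b,D$ be integers with $2\le b\le N/128$ and $N\le D\le bN$. Let $J$ consist of $b$ consecutive indices, including $\lceil xN\rceil$. Then some $g\in\operatorname{span}\{T_{N,j}:j\in J\}$ satisfies
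$$\|T_D^x-g\|_{L^2(I)}\lesssim\frac{D^{7/4}}{(bN)^2}+N^{-5/4},\qquad|g|_2\lesssim D^{3/4}.$$

*Proof.* *An eigenbasis for the available functions.* Take $\alpha=\min J$, $n=N-b+2$, and $\beta=n-\alpha$. Then $\alpha,\beta\ge N/16\ge16$ and $|\alpha-nx|\le2b$. The differences $T_{N,j}-T_{N,j+1}$ with $j,j+1\in J$ span the functions $\omega P$ with $\deg P\le b-2$.

Let $\mathcal H=\mathcal L+W$. We have
$$\mathcal H(\omega P)=\omega\big[nP-\omega^{-2}(v\omega^2P')'\big].$$
By (3.7) with $\varrho=\omega^2$, the functions $\omega P_r$ form an orthogonal basis of $L^2(0,1)$. They are eigenfunctions of $\mathcal H$ with eigenvalues $\lambda_r=n+r(r+2n+1)$. For $r\ge b-1$,
$$\lambda_r\ge bN,\qquad W(x)\le37b^2\le\lambda_r/2.$$

Fix a smooth cutoff $\chi$ supported in $I'$ and equal to $1$ on $I$. Put $F=\chi(T_D^x-T_N^x)$. Write $F=F_0+F_1$, where $F_0$ is the projection onto the modes $r\le b-2$, and set $g=T_N^x+F_0$. Then $T_D^x-g=F_1$ on $I$. With $\mathcal K=\mathcal H-W(x)$, expansion in the eigenbasis gives
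$$\|F_1\|\le\frac4{(bN)^2}\|\mathcal K^2F\|,\qquad\|\mathcal HF_1\|\le\frac4{bN}\|\mathcal K^2F\|.\tag{3.10}$$

*The approximation error.* Let $y=\sqrt N|z-x|$, $Y=W-W(x)$, and $\Gamma=N+b\sqrt N$. On $I'$ we have $|W'|\lesssim N(N|z-x|+b)$ and $|W''|\lesssim N^2$. Therefore
$$|Y^{(m)}|\lesssim\Gamma N^{m/2}(1+y)^2\qquad(0\le m\le2).$$
By (3.4) with $\zeta=z$ and by (3.5),
$$\|(1+y)^4F\|\lesssim N^{-1/4},\qquad\|(1+y)^4F^{(m)}\|\lesssim D^{m/2-1/4}\quad(1\le m\le4).$$
Since $\mathcal K^2F=\mathcal L^2F+\mathcal L(YF)+Y\mathcal LF+Y^2F$, we obtain
$$\|\mathcal K^2F\|\lesssim D^{7/4}+\Gamma D^{3/4}+\Gamma^2N^{-1/4}\lesssim D^{7/4}+b^2N^{3/4}.$$
The last step uses $\Gamma D^{3/4}\le D^{7/4}+\Gamma^2D^{-1/4}$. Now (3.10) proves the first claim. Because $D\le bN$ and $b\le N\le D$, it also gives
$$\|\mathcal HF_1\|+N\|F_1\|\lesssim D^{3/4}.$$

*The second derivative.* The function $F_1$ is smooth and vanishes to order at least $16$ at both endpoints. Integration by parts gives
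$$\|\mathcal HF_1\|^2=\|\mathcal LF_1\|^2+2\int_0^1vWF_1'^2+\int_0^1\big(W^2-(vW')'\big)F_1^2.$$
Here $W\ge0$ and
$$(vW')'=\frac{\alpha^2}{z^2}+\frac{\beta^2}{(1-z)^2}\le\frac{(W+n^2)^2}{\min(\alpha,\beta)^2}\le W^2+CN^2.$$
Thus $\|\mathcal LF_1\|\lesssim\|\mathcal HF_1\|+N\|F_1\|\lesssim D^{3/4}$. By (3.6) and (3.9),
$$|g|_2\le|T_N^x|_2+\|\mathcal LF\|+\|\mathcal LF_1\|\lesssim D^{3/4}.\qquad∎$$

Let $B\le d$ be a power of two and let $1\le b\le d$ be an integer. Define $\mathcal S(B,b)$ as the class of block-diagonal matrices with contiguous blocks of $B$ components and at most $b$ nonzero entries per row. The diagonal, block, and full classes of [2] are $\mathcal S(1,1)$, $\mathcal S(B,B)$, and $\mathcal S(d,d)$.

**Proposition 3.6 (Residual variance).** Put
$$\Lambda_N=N\min\{b,\,BN/d,\,\sigma^{-2}\},\qquad\Psi(t)=\min\{t^{-1/4},\,d^{7/4}t^{-2}\},$$
with $\sigma^{-2}=\infty$ if $\sigma=0$. For the class $\mathcal S(B,b)$ and every $N\in\mathcal G$,
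$$\sqrt{R_N}\lesssim\Psi(\Lambda_N)+N^{-5/4}+\frac{\sigma^2d^{3/4}}N\,\mathbf 1\{N\ge\sigma^2d\}.$$

*Proof.* Let $b'=\lfloor10^{-3}\Lambda_N/N\rfloor$. If $b'<2$, then $\Lambda_N\lesssim N$. The identity matrix and (3.3) give $\sqrt{R_N}\lesssim N^{-1/4}\lesssim\Psi(\Lambda_N)$.

Suppose that $b'\ge2$, so that $b'N\asymp\Lambda_N$. Consider the row at $x=q/d$. If $x\notin I'$, use a zero row. By (3.2), its residual standard deviation is at most $e^{-d/32}\lesssim N^{-5/4}$.

If $x\in I'$, its block consists of $BN/d\ge b'$ whole coarse cells. It therefore contains $b'$ consecutive cells that include $\lceil xN\rceil$. Apply Lemma 3.5 to these cells with $D=\min\{d,b'N\}$. Then apply Lemma 3.4 to $g$ on grid $N$ and to $T_D^x$ on grid $D$, using (3.9) for the latter. This gives
$$\|U_D^x-\langle g\rangle_N\|_\Omega\lesssim\frac{D^{7/4}}{(b'N)^2}+N^{-5/4}+\frac{\sigma^2D^{3/4}}N.$$
If $D=d$, then $N\ge d/b'\ge\sigma^2d$, and this is the required bound. If $D=b'N<d$, the first and third terms are at most $D^{-1/4}=\Psi(D)$. In that case (3.3) also gives $\|U_d^x-U_D^x\|_\Omega\lesssim D^{-1/4}$. Averaging the squared bounds over the rows completes the proof. ∎

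### 3.3. Limits of the variance reduction

We first show that few coefficients, or coefficients of moderate size, cannot produce a sharper front. For sums of $b$ shifted Gaussians, the corresponding factor $\sqrt b$ appears in Erdélyi's Bernstein-type inequality [6]. We need a local version for binomial tails and prove it directly.

**Lemma 3.7 (Approximation of a step).** Let $G$ be holomorphic in the unit disc, with $|G|\le e^K$ and $K\ge1$. Then $\int_{-1}^1|G(s)-\mathbf 1\{s>0\}|^2ds\gtrsim1/K$.

*Proof.* The Legendre polynomials $L_r$ on $[-1,1]$ satisfy
$$\int_0^1L_r=\frac{L_{r-1}(0)-L_{r+1}(0)}{2r+1},\qquad L_{2i}(0)=(-1)^i4^{-i}\binom{2i}i.$$
The orthonormal coefficients of the step thus have size $\asymp1/r$ for odd $r$. After rescaling, every polynomial of degree $n\ge1$ has distance at least $cn^{-1/2}$ from the step in $L^2(-\frac12,\frac12)$. On that interval, $G$ differs from its Taylor polynomial of degree $n$ by at most $e^K2^{-n}$. Take $n=\lceil CK\rceil$ with $C$ large. ∎

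**Lemma 3.8 (Growth of exponential sums).** If $E(s)=\sum_{j=1}^bc_je^{\lambda_js}$ with distinct real $\lambda_j$, then
$$|E(\zeta)|\le(2e)^{4b}\max_{[-1,1]}|E|\qquad(\zeta\in\mathbb C,\ |\zeta|\le1/2).$$

*Proof.* Put $K=4b$, $y_j=(1+e^{-2\lambda_j/K})^{-1}\in(0,1)$, and
$$h_s(y)=y^{K(1+s)/2}(1-y)^{K(1-s)/2}.$$
Then $e^{\lambda_js}=(2\cosh(\lambda_j/K))^Kh_s(y_j)$. Both exponents in $h_\zeta$ have real part at least $b$ and modulus at most $3b$. Leibniz's rule gives $|h_\zeta^{(m)}|\le(8b)^m$ on $(0,1)$ for $m<b$.

The Newton interpolant of $h_\zeta$ at $y_1,\dots,y_b$ is therefore
$$\sum_{m<b}\Delta_m\prod_{j\le m}(y-y_j),\qquad|\Delta_m|\le\frac{(8b)^m}{m!}.$$
Write $y-y_j=(1-y_j)y-y_j(1-y)$, and multiply the $m$th term by $(y+(1-y))^{K-m}$. The interpolant becomes $\sum_{i=0}^K\pi_iy^i(1-y)^{K-i}$, with
$$\sum_i|\pi_i|\le\sum_m2^{K-m}\frac{(8b)^m}{m!}\le(2e)^{4b}.$$
The interpolation conditions say that $e^{\lambda_j\zeta}=\sum_i\pi_ie^{\lambda_j(2i/K-1)}$ for every $j$. Hence $E(\zeta)=\sum_i\pi_iE(2i/K-1)$. ∎

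**Proposition 3.9 (Sparse or bounded coefficients).** Let $x\in[3/8,5/8]$, let $b\ge1$ be an integer, and let $g=c_0+\sum_{j=1}^Nc_jT_{N,j}$. Suppose that at most $b$ of $c_1,\dots,c_N$ are nonzero, or that $\sum_{j\ge1}|c_j|\le e^b$. Then
$$\int_I|g(z)-\mathbf 1\{z>x\}|^2dz\gtrsim(bN)^{-1/2}.$$

*Proof.* The first hypothesis always holds with $b=N$, so we may assume $b\le N$. Put $\rho=\frac18\sqrt{b/N}$.

*Bounded coefficients.* We may assume that the integral is at most $1$, which forces $|c_0|\le3+e^b$. By (3.4) with $z=x$, we have $|g|\le C^b$ on the disc $|\zeta-x|\le\rho$. Lemma 3.7 gives the lower bound $c\rho/b\asymp(bN)^{-1/2}$.

*Sparse coefficients.* Introduce variables $t$ and $s$ by
$$t=\log\frac z{1-z}=\log\frac x{1-x}+\rho s,$$
and put $G(s)=g(z)$. For $s\in[-1,1]$ we have $z\in I$ and $dz\asymp\rho\,ds$. It suffices to prove that $\int_{-1}^1|G-\mathbf 1\{s>0\}|^2\gtrsim1/b$. We may therefore assume that $\int_{-1}^1G^2\le4$ and that $G$ is not constant.

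The derivative $G'$ is $(1+e^t)^{-N-1}$ times a combination of at most $b$ functions $e^{jt}$. Expand $\log(1+e^t)$ to first order at $s=0$. This gives $G'=e^\vartheta E$, where $E$ is as in Lemma 3.8 and $|\vartheta|\le CN\rho^2\le Cb$ on the complex unit disc. Whenever $[s_0-\delta,s_0+\delta]\subset[-1,1]$, it follows that
$$\max_{|\zeta-s_0|\le\delta/2}|G'(\zeta)|\le C^b\max_{[s_0-\delta,s_0+\delta]}|G'|.\tag{3.11}$$

Let $s_0$ maximize $(1-|s|)^{3/2}|G'(s)|$ on $[-1,1]$, and put $\delta=(1-|s_0|)/2$. On $[s_0-\delta,s_0+\delta]$ we have $|G'|\le2^{3/2}|G'(s_0)|$. By (3.11) and Cauchy's estimate, $|G''|\le C^b|G'(s_0)|/\delta$ within distance $\delta/4$ of $s_0$. Hence $|G'|\ge|G'(s_0)|/2$ on an interval of length $C^{-b}\delta$, and
$$4\ge\int_{-1}^1G^2\ge\tfrac1{48}\,|G'(s_0)|^2(C^{-b}\delta)^3.$$

After enlarging $C$, the choice of $s_0$ gives $|G'|\le C^b$ on $[-\frac12,\frac12]$. By (3.11), a bound of the same form holds on $|\zeta|\le\frac14$. Since $|G|\le3$ somewhere on $[-\frac14,\frac14]$, we get $|G|\le C^b$ on this disc. Lemma 3.7 completes the proof. ∎

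The second limit applies to all matrices. For the switching speed, the numerical diffusion is proportional to $v(Z)-\eta^2$, so the front position does not determine it. Every combination of coarse values then satisfies a differential equation in the random parameters that the HF output violates.

**Proposition 3.10 (Random numerical diffusion).** Take the switching speed, with $\sigma^2d\ge C_0$ for a sufficiently large absolute constant $C_0$. Let $f=U_d^x$ with $x\in[3/8,5/8]$ and $\tau=0$, or let $f=Q_d$ with $x=1/2$ and $\tau=1$. For every $N\in\mathcal G$ and every polynomial $g$ of degree at most $N$,
$$\|f-\langle g\rangle_N\|_\Omega\gtrsim\frac{\sigma^2d^{3/4-\tau/2}}{\sigma^2d+N}.$$

*Proof.* Regard the outputs as functions of $(z,\eta)$, and put $\Box=\partial_z^2-\partial_\eta^2$. The generating function of $S_N$ is
$$\mathbb E[(1+t)^{S_N}\mid a]=X^{N/2},\qquad X=(1+tz)^2-t^2\eta^2.$$
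Differentiation gives $\Box X^{N/2}=N^2t^2X^{N/2-1}$ and $\partial_\eta X^{N/2}=-Nt^2\eta X^{N/2-1}$. Thus $u=\langle g\rangle_N$ and $f$ satisfy the Euler–Poisson–Darboux equations
$$\Box u+\frac N\eta u_\eta=0,\qquad\Box f+\frac d\eta f_\eta=0.$$
Define $(u_1,u_2)_*=\sigma^{-1}\int_0^\sigma\int_Iu_1u_2\,dz\,d\eta$, so that $\|\cdot\|_*\le\|\cdot\|_\Omega$. For smooth $\psi$ supported in the interior of this rectangle, integration by parts gives
$$\big(f-u,\ \Box\psi-N(\psi/\eta)_\eta\big)_*=(1-N/d)\,(f,\Box\psi)_*.\tag{3.12}$$

Fix $\phi\in C_c^\infty(-1,1)$ with $\phi(0)=\phi'(0)=1$, and $\chi\in C_c^\infty(\frac12,1)$ with $\int\chi=1$. Let $h=Ld^{-1/2}$, with $L\ge1$ chosen below. Take $C_0=4L^2$, so that $h\le\sigma/2\le1/8$. The function $\psi=\phi((z-x)/h)\chi(\eta/\sigma)$ satisfies
$$\|\Box\psi\|_*\lesssim h^{-3/2},\qquad\|(\psi/\eta)_\eta\|_*\lesssim\sigma^{-2}h^{1/2},$$
with constants independent of $L$.

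Let $f_\infty=\mathbf 1\{z>x\}$ if $\tau=0$, and $f_\infty=(z-x)_+$ if $\tau=1$. Direct integration gives $|(f_\infty,\Box\psi)_*|=h^{\tau-1}$. By (3.3),
$$|(f-f_\infty,\Box\psi)_*|\lesssim d^{-1/4-\tau/2}h^{-3/2}\le L^{-1/2}h^{\tau-1}.$$
Fix $L$ so large that $|(f,\Box\psi)_*|\ge h^{\tau-1}/2$. Since $N\le d/2$, (3.12) yields
$$\|f-u\|_*\gtrsim\frac{h^{\tau-3/2}}{h^{-2}+N\sigma^{-2}}\asymp\frac{\sigma^2d^{3/4-\tau/2}}{\sigma^2d+N}.\qquad∎$$

The third limit depends only on the number of coarse values. It rests on the familiar slow linear approximation of translated steps [10].

A *linear unbiased estimator* evaluates prescribed sets of models at i.i.d. inputs and adds the results with deterministic matrix weights. The weights of the HF model sum to $I_d$, and those of each LF model sum to zero. This includes the matrix-weighted mean estimators of [4, 5].

**Proposition 3.11 (Other schemes and estimators).** Under Assumption 3.1, replace the LF model on each grid $N\in\mathcal G$ by any square-integrable model that returns $N$ numbers at cost at least $N^2$. Every linear unbiased estimator of cost at most $p$ satisfies $p\,\mathcal E\gtrsim d^{1/2}$.

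*Proof.* Let $\mathcal X$ be a space of random variables of dimension at most $n$, and put $h=1/(8n)$. For $x_0\in[\frac14,\frac14+h]$, the increments $H^{x_0+ih}-H^{x_0+(i+1)h}$, $0\le i<2n$, are orthogonal and have squared norms at least $h$. Their squared distances from $\mathcal X$ therefore sum to at least $nh=1/8$. Hence $\sum_{i=0}^{2n}\operatorname{dist}(H^{x_0+ih},\mathcal X)^2\ge1/32$. Integrating over $x_0$ and using (3.3) gives
$$\Big(\frac1d\sum_{q=1}^d\operatorname{dist}(U_{d,q},\mathcal X)^2\Big)^{1/2}\ge cn^{-1/2}-Cd^{-1/4}.\tag{3.13}$$

Let $\mathcal X$ be spanned by the constants and all outputs on grids $N\le N_*$, so that $\dim\mathcal X\le2N_*$. Let $r_q$ be the residual of $U_{d,q}$ after orthogonal projection onto $\mathcal X$. If $N_*$ is a small constant multiple of $\sqrt d$, then (3.13) gives $d^{-1}\sum_q\|r_q\|_\Omega^2\ge d^{-1/2}$.

Models finer than $N_*$ are evaluated at $m\le p/N_*^2$ inputs. Let $Y_q$ be the sum of $r_q$ over these inputs, so that $\operatorname{Var}Y_q=m\|r_q\|_\Omega^2$. Evaluations on grids $N\le N_*$ are uncorrelated with $Y_q$. The conditions on the weights of the remaining models give $\operatorname{Cov}(\hat\mu_q,Y_q)=\|r_q\|_\Omega^2$. By Cauchy–Schwarz, $\operatorname{Var}\hat\mu_q\ge\|r_q\|_\Omega^2/m$. Averaging over $q$ proves the claim. ∎

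### 3.4. Optimal error of the coefficient classes

The construction and the lower bounds now give our main result. For comparison, (3.3) gives $V\asymp1$, so HF-only Monte Carlo has $p\,\mathcal E\asymp d^2$.

**Theorem 3.12 (Optimal MSE for the solution field).** Let Assumption 3.1 hold.

(a) The scalar and diagonal classes satisfy $p\,\mathcal E^\star\asymp d^{3/2}$.

(b) For all $B$ and $b$,
$$p\,\mathcal E^\star(\mathcal S(B,b))\lesssim d^{3/2}\Big(\frac1B+\frac1{b^2}+\sigma^4\log^2\frac1\sigma\Big).$$

(c) For the switching speed, the reverse inequality holds in (b).

(d) For the switching speed and $\kappa\ge e$, the class of all matrices with absolute row sums at most $\kappa$ satisfies $p\,\mathcal E^\star\gtrsim d^{3/2}/\log^2\kappa$.

*Proof.* (a) The identity matrix gives $R_N\lesssim N^{-1/2}$, and Lemma 2.1(a) gives the upper bound.

For the lower bound, let $x\in[3/8,5/8]$, and let $N\ge N_0$ for a large absolute constant $N_0$. We claim that $\|c_0+c_1U_N^x-H^x\|_\Omega\gtrsim N^{-1/4}$ for all real $c_0,c_1$. Suppose that this norm is at most $N^{-1/4}$. Then (3.3) gives
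$$\|c_0+(c_1-1)H^x\|_\Omega\lesssim(1+|c_1|)N^{-1/4}.$$
Both values of $H^x$ have probability at least $1/8$, so $|c_0|+|c_1-1|\le1/12$.

We have $\operatorname{Var}(S_N\mid a)\ge N(v(Z)-\sigma^2)\ge N/8$. By the Berry–Esseen theorem, the standardized conditional distribution function of $S_N$ is within $CN^{-1/2}$ of the normal one. Hence $U_N^x\in[\frac13,\frac23]$ when $|Z-x|\le cN^{-1/2}$. On this event the error is at least $1/4$, which proves the claim.

By (3.3), the diagonal class has $R_N\gtrsim d^{-1/2}$ for $N_0\le N\le cd$. For $N<N_0$, the same bound follows from (3.13). Lemma 2.1(c) gives the result.

(b) Insert Proposition 3.6 into Lemma 2.1(a), and use
$$\Psi(\Lambda_N)\le\Psi(bN)+\Psi(BN^2/d)+\Psi(N/\sigma^2).$$
After multiplication by $N$, each term decays geometrically along dyadic $N$ on both sides of the point where its argument equals $d$. These points are $d/b$, $d/\sqrt B$, and $\sigma^2d$. For $\sigma>0$, at most $2\log_2(1/\sigma)$ grids satisfy $N\ge\sigma^2d$. For $\sigma=0$, the terms involving $\sigma$ are absent. Therefore
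$$\sqrt V+\sum_NN\sqrt{R_N}\lesssim1+d^{3/4}\Big(\frac1b+\frac1{\sqrt B}+\sigma^2\log\frac1\sigma\Big).$$
The constant $1$ is absorbed because $B\le d$.

(c) Consider a row at $x\in[3/8,5/8]$ that uses at most $b'\ge1$ coarse values. Proposition 3.9, applied on the event $\eta=0$, and (3.3) bound its residual standard deviation from below by
$$c(b'N)^{-1/4}-Cd^{-1/4}.$$
This is at least $d^{-1/4}$ when $b'N\le c_*d$, for a small absolute constant $c_*\le1/2$. A row of $\mathcal S(B,b)$ uses at most $\min\{b,\max(1,BN/d)\}$ coarse values. Thus
$$R_N\gtrsim d^{-1/2}\qquad\text{for }N\le c_*d\max\{b^{-1},B^{-1/2}\}.$$
Lemma 2.1(c) gives the first two terms.

If $\sigma^2d<C_0$, the third term satisfies $d^{3/2}\varepsilon(\sigma)\lesssim d^{3/2}\sigma^3\lesssim1$ and is dominated by the first. Otherwise, Proposition 3.10 gives $R_N\gtrsim d^{3/2}\sigma^4/(\sigma^2d+N)^2$. Lemma 2.1(b) then applies with
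$$\theta_N=c\,d^{3/2}\sigma^4N^{-2}\,\mathbf 1\{N\ge\sigma^2d\}.$$
The sum $\sum_NN\sqrt{\theta_N}$ has $\lfloor2\log_2(1/\sigma)\rfloor$ equal nonzero terms, which gives the third term.

(d) Repeat the first step of (c) with $b'=\lceil\log\kappa\rceil$, using the second hypothesis of Proposition 3.9. ∎

For a speed that is constant in time, the full class improves on the diagonal class by a factor of order $d$. By Proposition 3.11, it is then optimal in order among all linear unbiased estimators, even if higher-order coarse schemes are available. For the switching speed with fixed $\sigma>0$, blocks of length about $1/\varepsilon(\sigma)$ already match the full class up to an absolute constant, however fine the grid is.

**Remark 3.13 (Regularized coefficients).** The experiments of [2] use a small ridge $\lambda$, as in $A=\Sigma_{1,i}(\Sigma_i+\lambda I_d)^{-1}$, where $\Sigma_i$ and $\Sigma_{1,i}$ are the LF covariance and the cross-covariance. Our outputs lie in $[0,1]$, so the absolute row sums of this matrix are at most $d^{3/2}/\lambda$. For the switching speed and $\lambda\le1$, part (d) limits its gain over the diagonal class to $C\log^2(d/\lambda)$. Conditioning shows that the same limit holds for covariances estimated from an independent pilot of any size. A gain that is a power of $d$ requires coefficients that are exponentially large in a power of $d$.

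### 3.5. A linearly mapped quantity of interest

Let $\mathbf c\in\mathbb R^d$ have entries $d^{-1}\mathbf 1\{q>d/2\}$, and take $M=\mathbf c\mathbf c^\top$. Then $\mathbf c^\top f_N=Q_N$. As shown in [2], the scalar class corresponds to projecting first and the full class to correcting first.

**Theorem 3.14 (Gain from correcting before projecting).** Under Assumption 3.1,
$$p\,\mathcal E^\star(\text{scalar})\lesssim d^{1/2},\qquad p\,\mathcal E^\star(\text{full})\lesssim1+d^{1/2}\sigma^4\log^2\frac1\sigma.$$
For the switching speed, both reverse inequalities hold.

*Proof.* For even $D$, put $G_D=D^{-1}\sum_{j>D/2}T_{D,j}$, so that $Q_D=\langle G_D\rangle_D$. Then $G_D'=T_{D-1,D/2}$, and $G_D''$ is the $\mathrm{Beta}(D/2,D/2)$ density. In particular, $G_D$ satisfies (3.8) on grid $D$ with $b=1$. By (3.6) and (3.9), $\|\mathcal LG_D\|\lesssim D^{1/4}$. Again $V\asymp1$ by (3.3).

*Scalar class.* The identity matrix gives $\sqrt{R_N}\lesssim N^{-3/4}$, and Lemma 2.1(a) gives the upper bound.

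For the lower bound, restrict to $\eta=0$ and consider $r=G_d-c_0-c_1G_N$. We may assume $\|r\|_{L^2(I)}\le1$. Since $G_N'\ge1/2$ on $[\frac12,\frac34]$, this forces $|c_1|\le C$.

Fix $\phi\in C_c^\infty(-2,2)$ with $0\le\phi\le1$ and $\phi=1$ on $[-1,1]$, and put $\psi(z)=\phi(\sqrt d(z-\frac12))$. The density $G_d''$ has variance $1/(4d+4)$, so $\int G_d''\psi\ge3/4$ by Chebyshev's inequality. Since $vG_N''\le\sqrt N/2$, we also have $\int G_N''\psi\lesssim\sqrt{N/d}$. Thus $\int r\psi''\ge1/2$ for $N\le cd$. As $\|\psi''\|\asymp d^{3/4}$, it follows that $R_N\gtrsim d^{-3/2}$ for these $N$. Lemma 2.1(c) gives the lower bound.

*Full class.* Put
$$\Lambda_N=\min\{N^2,N/\sigma^2\},\qquad\Psi_1(t)=\min\{t^{-3/4},d^{1/4}/t\}.$$
We claim that $\sqrt{R_N}\lesssim\Psi_1(\Lambda_N)$. Let $b'=10^{-3}\Lambda_N/N$. If $b'<1$, the identity matrix suffices.

Otherwise, let $D\ge N$ be the largest power of two not exceeding $\min\{d,b'N\}$. Let $g$ be the $L^2(0,1)$ projection of $G_D$ onto polynomials of degree at most $\sqrt{b'N}\le N$. By (3.7) with $\varrho=1$ and by (3.6),
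$$\|G_D-g\|\lesssim\frac{D^{1/4}}{b'N},\qquad|g|_2\le\|\mathcal Lg\|\lesssim D^{1/4}.$$
Lemma 3.4, applied to $g$ and to $G_D$, gives $\|Q_D-\langle g\rangle_N\|_\Omega\lesssim D^{1/4}/(b'N)$. If $D<d$, then $D\asymp b'N$ and $\|Q_d-Q_D\|_\Omega\lesssim D^{-3/4}$. Every linear functional of $f_N$ has the form $\mathbf c^\top Af_N$, so the claim follows.

We have
$$\sum_NN\Psi_1(N^2)\lesssim1,\qquad\sum_NN\Psi_1(N/\sigma^2)\lesssim d^{1/4}\sigma^2\log\frac1\sigma,$$
and Lemma 2.1(a) gives the upper bound.

For the lower bound, $p\,\mathcal E^\star\ge V\gtrsim1$, which suffices if $\sigma^2d<C_0$. Otherwise, use Proposition 3.10 with $\tau=1$ and apply Lemma 2.1(b) with $\theta_N=c\,d^{1/2}\sigma^4N^{-2}\mathbf 1\{N\ge\sigma^2d\}$. ∎

## 4. Conclusion

The inequalities between the coefficient classes of [2] can be gaps in the complexity exponent. For an upwind discretization of a front whose random speed is constant in time, blocks of $B$ cells divide the optimal MSE by a factor of order $B$. Correcting before projecting makes the cost of a regional mean independent of the grid. When the speed fluctuates in time, the worst-case gain saturates at order $1/\varepsilon(\sigma)$, even with exact covariances and arbitrary matrices.

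The analysis concerns a linear model problem in one space dimension, and the upper bounds assume exact covariances and exact arithmetic. We have not determined the pilot size needed to realize them, or whether the bound $\log^2\kappa$ on the gain is attained. Except for Proposition 3.11, our lower bounds on the MSE concern the nested estimator (2.1). They do not cover estimators that regress on several coarse grids jointly.

## References

[1] J. Briant, P. Mycek, M. Destouches, O. Goux, S. Gratton, S. Gürol, E. Simon, and A. T. Weaver, *A filtered multilevel Monte Carlo method for estimating the expectation of cell-centered discretized random fields*, arXiv:2311.06069.

[2] Z. Dai, H. A. Tchelepi, and D. M. Tartakovsky, *Multifidelity Monte Carlo estimator for high-dimensional quantities of interest*, arXiv:2610.25016 (2026).

[3] F. Delarue and F. Lagoutière, *Probabilistic analysis of the upwind scheme for transport equations*, Arch. Ration. Mech. Anal., 199 (2011), pp. 229–268.

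[4] M. Destouches, P. Mycek, and S. Gürol, *Multivariate extensions of the multilevel best linear unbiased estimator for ensemble-variational data assimilation*, arXiv:2306.07017.

[5] T. O. Dixon, J. E. Warner, G. F. Bomarito, and A. A. Gorodetsky, *Covariance expressions for multifidelity sampling with multioutput, multistatistic estimators: Application to approximate control variates*, SIAM/ASA J. Uncertain. Quantif., 12 (2024), pp. 1005–1049.

[6] T. Erdélyi, *Bernstein-type inequalities for linear combinations of shifted Gaussians*, Bull. London Math. Soc., 38 (2006), pp. 124–138.

[7] M. B. Giles, *Multilevel Monte Carlo path simulation*, Oper. Res., 56 (2008), pp. 607–617.

[8] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963), pp. 13–30.

[9] S. Mishra and C. Schwab, *Sparse tensor multi-level Monte Carlo finite volume methods for hyperbolic conservation laws with random initial data*, Math. Comp., 81 (2012), pp. 1979–2018.

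[10] M. Ohlberger and S. Rave, *Reduced basis methods: Success, limitations and future challenges*, in Proceedings of ALGORITMY 2016, pp. 1–12.

[11] B. Peherstorfer, M. Gunzburger, and K. Willcox, *Convergence analysis of multifidelity Monte Carlo estimation*, Numer. Math., 139 (2018), pp. 683–707.

[12] B. Peherstorfer, K. Willcox, and M. Gunzburger, *Optimal model management for multifidelity Monte Carlo estimation*, SIAM J. Sci. Comput., 38 (2016), pp. A3163–A3194.

[13] A. Quaglino, S. Pezzuto, and R. Krause, *High-dimensional and higher-order multifidelity Monte Carlo estimators*, J. Comput. Phys., 388 (2019), pp. 300–315.

[14] B. Roos, *Binomial approximation to the Poisson binomial distribution: The Krawtchouk expansion*, Theory Probab. Appl., 45 (2001), pp. 258–272.

[15] R. Y. Rubinstein and R. Marcus, *Efficiency of multivariate control variates in Monte Carlo simulation*, Oper. Res., 33 (1985), pp. 661–677.

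[16] D. Schaden and E. Ullmann, *Asymptotic analysis of multilevel best linear unbiased estimators*, arXiv:2012.03658.

[17] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975, Chapters III–IV.
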